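\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bW}{\mathbf W}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}

\title{A Conditional Central Limit Theorem for Linear Measurements\\
of Circularly Symmetric Inputs, with Application to\\
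Hadamard Compression in Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Yao, Yuan and Zhang proved that the Hadamard coefficients of a smoothed i.i.d.\ input become Gaussian when each is conditioned on its predecessors in the recursive order of polar coding. We show that for circularly symmetric complex inputs this phenomenon needs neither the recursion nor the Hadamard matrix.

Let the input be i.i.d., circularly symmetric, and the sum of Gaussian noise and a bounded variable (or a Gaussian mixture with bounded parameters). It need not be log-concave. Observe it through an arbitrary deterministic matrix, together with an arbitrarily noisy copy of the input. On average over the two noise levels, the conditional law of any normalized linear statistic is within $\varepsilon$ of a Gaussian with non-random covariance, once a bounded number of suitably chosen input samples are revealed. The bound depends on neither the dimension nor the matrix. Under a transitive symmetry, no samples need to be revealed as the dimension grows.

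As an application, take any i.i.d.\ complex input with finite variance and finite entropy, multiplied by known independent uniform phases. Its Hadamard or Fourier coefficients are asymptotically conditionally Gaussian in average relative entropy, uniformly over all $N!$ orders, with no added noise and no noisy copy. Consequently the distortion of any set of retained rows is given, up to adding $o(N)$ rows, by the conditional entropy powers of the discarded ones.
\end{abstract}

\section{Introduction}

\subsection{Entropic Central Limit Theorem}

Among laws with a given covariance, the Gaussian has the largest differential entropy, and the deficit is a Kullback--Leibler divergence. Barron \cite{Bar} proved that this deficit tends to zero along normalized i.i.d.\ sums, provided it is ever finite. Carlen and Soffer \cite{CS} studied the entropy gained in each convolution step.

We use conditional versions of the deficit for complex random vectors. Let $S$ be square integrable with values in $\CC^m$, and let $\cF$ be a $\sigma$-field. Write
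\[
M=\E[S|\cF],\qquad V=V(S|\cF)=\E\,(S-M)(S-M)^*,
\]
and let $h(S|\cF)$ be the conditional differential entropy, averaged over the condition. With $\CN(M,V)$ the circular complex Gaussian law and $W_2$ the quadratic Wasserstein distance, put
\begin{align}
D(S|\cF)&=\E\,\KL\big(\Law(S|\cF)\,\|\,\CN(M,V)\big)=\log\det(\pi eV)-h(S|\cF),\label{defD}\\
\cW(S|\cF)&=\E\,W_2^2\big(\Law(S|\cF),\CN(M,V)\big).\label{defW}
\end{align}
The matrix $V$ is not random. So these quantities are small only if the conditional law is nearly Gaussian and depends on the condition essentially through its mean alone.

\subsection{Conditional Central Limit Theorem}

Let $X$ have many i.i.d.\ coordinates, and let $S$ be a normalized linear combination of them. Does $S$ remain asymptotically Gaussian after we condition on other linear combinations $AX$?

The classical results condition on one further sum \cite{Hol,Jan}, or on side information attached to the individual summands \cite{Rub}. Entropic theorems of the second kind are proved in \cite{MYYZ,YYYW}. The question is harder when the rank of $A$ is proportional to the dimension. The conditional law of $X$ is then a disordered Gibbs measure, which can have phase transitions unless the input is log-concave.

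The results we know in this regime use special features of $A$. Reeves \cite{Ree} proved conditional central limit theorems for fresh Gaussian projections. These are an ingredient in the analysis of compressed sensing with Gaussian matrices \cite{RP}. For rotationally invariant matrices, the mutual information is computed in \cite{LFSW} under a high-temperature condition. For nearly deterministic incoherent matrices, \cite{DSL} treats convex estimators rather than conditional laws. Gaussian fluctuations are also known for particular Gibbs measures, such as gradient fields \cite{NS,BS,BCS} and mean-field models on the Nishimori line \cite{CCM}.

\subsection{Hadamard Compression}

Hadamard compression keeps some of the Hadamard coefficients $\eta_1,\dots,\eta_N$ of the input and estimates the others. It is an analog counterpart of polar coding \cite{Ari}. See \cite{Pil} for early experiments, \cite{YYL} for the lossless theory, and \cite{SGKW} for polarization on compact groups.

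The closest work to ours, and our starting point, is that of Ma, Yao, Yuan and Zhang \cite{MYYZ}. They consider a real i.i.d.\ input with a Gaussian component and a finite fourth moment. Along almost every polarization path, they prove that the law of $\eta_k$ given $\eta_1,\dots,\eta_{k-1}$ becomes Gaussian with non-random variance. Their purpose is to explain why a coefficient of low conditional entropy can be discarded. In general low entropy does not imply small variance, but for a Gaussian it does.

Their proof relies on the recursive order, in which every step combines two independent copies of one conditional law. A decoder, however, sees only the retained coefficients, and these are not an initial segment of that order. To relate entropy to its error, we need a conditional central limit theorem given an arbitrary set of rows. In that setting there is no recursion, no conditional independence and no random matrix.

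\section{Paper Structure and Main Results}

Call a random vector $\xi\in\CC^r$ \emph{admissible} if it has the following two properties.
\begin{enumerate}
\item It is circularly symmetric: $e^{i\alpha}\xi$ has the law of $\xi$ for all real $\alpha$.
\item $\xi=\xi_0+\Sigma_0G_0$, where the random vector $\xi_0$ and the random matrix $\Sigma_0$ are bounded, and $G_0\sim\CN(0,I)$ is independent of the pair $(\xi_0,\Sigma_0)$.
\end{enumerate}
Bounded circularly symmetric laws and the complex Bernoulli--Gaussian law are admissible.

Let $\xi_1,\dots,\xi_N$ be i.i.d.\ copies of an admissible $\xi$. Let $G_j,Z_j\sim\CN(0,I_r)$ be independent of these and of each other. For $a,b>0$ put
\[
X_j=\xi_j+\sqrt a\,G_j,\qquad U_j=X_j+\sqrt b\,Z_j .
\]
Thus $X\in\CC^{rN}$ is an input with a Gaussian component, and $U$ is a noisy copy of it. The level $b$ may be as large as we please.

Let $A$ be any complex matrix with $rN$ columns. Let $Q=(Q_1,\dots,Q_N)$ be a complex $m\times rN$ matrix of operator norm at most one, written in $m\times r$ blocks. For $\Lambda\subset\{1,\dots,N\}$ set
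\[
S=QX,\qquad \cG=\sigma(AX,U),\qquad \cG_\Lambda=\cG\vee\sigma(X_j:j\in\Lambda).
\]
Throughout, the law of $\xi$, the integer $m$ and a compact rectangle $B\subset(0,\infty)^2$ are fixed.

\begin{theorem}[Arbitrary measurements]\label{thmA}
For every $\varepsilon>0$ there is an integer $\ell$, depending only on $\varepsilon$, $m$, $B$ and the admissible law of $\xi$, with the following property. For all $N$, $A$ and $Q$ there is a set $\Lambda$, independent of $(a,b)$, such that $|\Lambda|\le\ell$ and
\[
\iint_B\cW(S|\cG_\Lambda)\,da\,db\le\varepsilon .
\]
\end{theorem}

So a bounded number of individual samples is the only obstruction to the conditional central limit theorem. This obstruction occurs even when all entries of $Q$ are small. Take $r=m=1$, $S=(X_2+\dots+X_N)/\sqrt{N-1}$ and $AX=X_1+S$. The limiting conditional density of $S$ is a Gaussian factor times a translate of the density of $X_1$. It is not Gaussian unless $X_1$ is.

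The next theorem gives two situations in which no samples need to be revealed and the convergence is entropic.

\begin{theorem}[Entropic conditional CLT]\label{thmB}
Let $\xi$ be admissible. Consider a sequence of triples $(N,A,Q)$ with $N\to\infty$, $QQ^*=I_m$ and $AQ^*=0$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\max_j\|Q_j\|\to0$ and $\max_j\iint_BI(S;X_j|\cG)\,da\,db\to0$.
\item[(b)] For each triple, some transitive group of permutations of the $N$ blocks preserves both the row space of $A$ and the row space of $Q$.
\end{enumerate}
Then $\iint_BD(S|\cG)\,da\,db\to0$.
\end{theorem}

Condition (a) is a conditional form of asymptotic negligibility. Condition (b) holds when $A$ consists of any rows of a Hadamard or Fourier matrix and $Q$ of any $m$ other rows. For these matrices we can remove the noisy copy, the averaging over $(a,b)$ and almost all assumptions on the input, at the price of averaging over the rows.

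For the rest of this section, $\xi$ is any complex random variable with
\begin{equation}\label{input}
\sigma^2=\E|\xi|^2<\infty,\qquad h(\xi)>-\infty .
\end{equation}
Let $\Gamma$ be an abelian group of order $N$. Let $(\xi_j)_{j\in\Gamma}$ be i.i.d.\ copies of $\xi$, and let $\theta=(\theta_j)$ be i.i.d.\ uniform on the unit circle and independent of the input. For a character $\chi$ of $\Gamma$ put
\[
\eta_\chi=N^{-1/2}\sum_{j\in\Gamma}\chi(j)\,\theta_j\xi_j .
\]
The group $(\mathbb Z/2)^n$ gives the Hadamard transform, and $\mathbb Z/N$ gives the Fourier transform. The phases are known to the decoder, as in spread-spectrum sensing \cite{PVGW}. If $\xi$ is circularly symmetric they can be omitted, since $(\theta_j\xi_j)$ is then independent of $\theta$ and distributed as $(\xi_j)$.

Given an ordering $\chi_1,\dots,\chi_N$ of the characters, write
\[
\eta_k=\eta_{\chi_k},\quad \cF_k=\sigma(\theta,\eta_1,\dots,\eta_{k-1}),\quad V_k=V(\eta_k|\cF_k),\quad D_k=D(\eta_k|\cF_k).
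\]

\begin{theorem}[Any order]\label{thmC}
Assume \eqref{input}. Let $\delta_N$ be the maximum of $N^{-1}\sum_kD_k$ over all abelian groups of order $N$ and all orderings. Then $\delta_N\to0$. Equivalently, uniformly in the group and the ordering,
\[
\frac1N\sum_{k=1}^N\log(\pi eV_k)\longrightarrow h(\xi).
\]
\end{theorem}

For a set $T$ of retained rows, let $\cF_T=\sigma(\theta,\eta_\chi:\chi\in T)$ and define
\[
\Delta(T)=\frac1N\sum_{j\in\Gamma}V(\xi_j|\cF_T),\qquad
P(T)=\frac1N\sum_{\chi\notin T}\frac{1}{\pi e}\,e^{h(\eta_\chi|\cF_T)} .
\]
The first is the distortion of the best decoder. The second involves only entropies.

\begin{corollary}[Compression]\label{corD}
Assume \eqref{input}. For every $T$ there is $T'\supset T$ with $|T'\setminus T|\le\sqrt{\delta_N}\,N$ and
\[
\Delta(T')-\sigma^2\sqrt{\delta_N}\ \le\ P(T)\ \le\ \Delta(T).
\]
\end{corollary}

In this sense, rows of low entropy given the retained rows can safely be discarded, however the retained rows were chosen. The relation between variance and Fisher information in \cite{MYYZ} also holds in every order. Let $J_k=\frac14\E|\nabla\log p_k(\eta_k)|^2$, where $p_k$ is the conditional density of $\eta_k$ given $\cF_k$.

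\begin{corollary}[Fisher information]\label{corE}
If $\xi$ has finite variance and an independent $\CN(0,a)$ component with $a>0$, then $N^{-1}\sum_k|V_kJ_k-1|\to0$, uniformly in the group and the ordering.
\end{corollary}

\begin{remark}
The proofs use compactness and give no rates. They also use circular symmetry in an essential way. A real input is covered by Theorem \ref{thmC} after its samples are paired and each pair is rotated by a random angle. We make no claim about real inputs without these rotations, so the theorem of \cite{MYYZ} is not a special case of ours. We do not know whether $U$ can be removed from Theorems \ref{thmA} and \ref{thmB}.
\end{remark}

Section \ref{secMain} proves a Main Theorem at fixed noise levels. Section \ref{secGen} verifies its hypotheses at most noise levels and deduces Theorems \ref{thmA} and \ref{thmB}. Section \ref{secHad} treats Hadamard compression. Two auxiliary lemmas are proved in the appendices.

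The proof has three parts. First, at most noise levels a conditional expectation is a noise-stable function of the input, in the spirit of \cite{BKS}. It is therefore asymptotically a function of countably many jointly Gaussian statistics, in general nonlinear ones. Second, the data define a $\sigma$-field on this limiting Gaussian space. Linearity of the measurements makes it translation invariant, and circular symmetry makes it rotation invariant. Third, a Key Lemma shows that conditioning $S$ on such a $\sigma$-field is a linear projection.

Two ingredients are borrowed. Weak side observations are a standard perturbation in Bayesian inference; see for example \cite{Mon}. The decomposition of a polynomial into nearly Gaussian pieces goes back to Kane \cite{Kan} and De and Servedio \cite{DS}. The latter builds on the central limit theorem for Wiener chaos \cite{NP}; see also \cite{NPR,HMP}. We prove the version that we need.

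\section{Main Theorem and Key Lemma}\label{secMain}

\subsection{Statement of Main Theorem}

Gradients and dot products are taken in the underlying real spaces. Put $e_z(x)=\exp(iz\cdot x)$ for $z,x\in\CC^m$, and fix a countable dense set $\mathcal Z=\{z_1,z_2,\dots\}\subset\CC^m$.

Let $\mu$ be the law on $\CC^p$ of $\zeta+\Sigma^{1/2}G$, where $\zeta$ is admissible, $\Sigma$ is positive definite, and $G\sim\CN(0,I)$ is independent of $\zeta$. Let $\bX=(\bX_1,\dots,\bX_N)\sim\mu^{\otimes N}$. The \emph{influence} of site $j$ on a function $F(\bX)$ is
\[
\Inf_j(F)=\E\big|F-\E[F\,|\,\bX_i,\ i\ne j]\big|^2 .
\]

We consider a sequence of problems with the same $\mu$, and suppress the index of the sequence. Each problem consists of a value of $N$, a complex matrix $\bA$, and a complex $m\times pN$ matrix $Q$ of norm at most one. We assume $\max_j\|Q_j\|\to0$. Put
\[
S=Q\bX,\qquad\cG=\sigma(\bA\bX),\qquad F_z=\E[e_z(S)|\cG].
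\]
For $\varepsilon>0$ let $\bW^\varepsilon=\varepsilon\bX+\mathbf Z$, with $\mathbf Z\sim\CN(0,I)$ independent of $\bX$, and let $\cG^\varepsilon=\cG\vee\sigma(\bW^\varepsilon)$.

\begin{theorem}[Main Theorem]\label{main}
Assume the following for each $z\in\mathcal Z$.
\begin{enumerate}
\item[(C1)] $\max_j\Inf_j(F_z)\to0$.
\item[(C2)] $\|\nabla F_z\|_2$ is bounded along the sequence.
\item[(C3)] For each $\tau>0$ there are $\cG$-measurable functions $\tilde F$ such that $|\tilde F|\le1$, $\|\nabla\tilde F\|_\infty$ is bounded along the sequence, $\max_j\Inf_j(\tilde F)\to0$, and $\limsup\|F_z-\tilde F\|_2\le\tau$.
\item[(C4)] $\lim_{\varepsilon\to0}\limsup\|\E[e_z(S)|\cG^\varepsilon]-F_z\|_2=0$.
\end{enumerate}
Then, with $M=\E[S|\cG]$ and $V=V(S|\cG)$,
\begin{equation}\label{cf}
\big\|F_z-e_z(M)\exp(-z^*Vz/4)\big\|_2\to0\qquad\text{for all }z\in\CC^m .
\end{equation}
\end{theorem}

\subsection{Key Lemma and its Proof}

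Let $y=(y_k)$ be a finite or countable family of independent standard real Gaussians, with law $\gamma$. Write $y(v)=\sum_kv_ky_k$ for $v\in\ell^2$. Let $K$ be a skew-symmetric block-diagonal matrix with finite blocks, such that $R_\alpha=e^{\alpha K}$ is $2\pi$-periodic. Let $\lambda_k\ge c>0$ be weights that are constant on each block. Assume that the norm of each block of $K$ is at most $C$ times its weight.

Let $H_\lambda$ be the Hilbert space with norm $|v|_\lambda^2=\sum_k\lambda_kv_k^2$. Then $\omega(v,w)=\langle v,Kw\rangle$ is a bounded bilinear form on $H_\lambda$. The operator
\[
\Pi=\frac1\pi\int_0^{2\pi}\cos\alpha\,R_\alpha\,d\alpha
\]
is the orthogonal projection onto $\{v:K^2v=-v\}$.

Let $\mathbb D$ consist of the $f\in L^2(\gamma)$ that have weak partial derivatives with $\E|\nabla f|_\lambda^2<\infty$. Polynomials are dense in $\mathbb D$, because products of Hermite polynomials are orthogonal both in $L^2(\gamma)$ and in $\mathbb D$. Call $f\in\mathbb D$ \emph{Lipschitz} if $f$ and $|\nabla f|_\lambda$ are essentially bounded. All $\sigma$-fields below are completed.

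\begin{lemma}[Key Lemma]\label{key}
Let $\cA$ be a $\sigma$-field that is generated by Lipschitz functions and is invariant under the rotations $R_\alpha$ and under translations by finitely supported vectors. Let $s=(y(v_1),\dots,y(v_{2m}))$ with $\Pi v_l=v_l$ for all $l$. Suppose that $e_z(s)-\E[e_z(s)|\cA]\in\mathbb D$ for a dense set of $z$.

Then $s=s'+s''$, where $s'$ is $\cA$-measurable and $s''$ is a centered Gaussian vector independent of $\cA$.
\end{lemma}

Translation invariance alone would not suffice, as $\cA=\sigma(y_1\bmod1)$ shows. The rotations exclude such lattice observations.

\begin{proof}
\emph{Step 1: the gradients span a non-random space.}
Choose a countable family $\mathcal E$ of real Lipschitz functions that generates $\cA$. Enlarge it so that it is closed under finitely supported rational translations and under $R_\alpha$ for rational $\alpha$. If $f$ is Lipschitz and $\cA$-measurable, then $\nabla f$ is $\cA$-measurable, since its entries are limits in measure of difference quotients.

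Let $\mathcal N(y)$ be the closed span in $H_\lambda$ of $\{\nabla f(y):f\in\mathcal E\}$. For each $v$, the function $\operatorname{dist}(v,\mathcal N(y))$ is invariant under finitely supported rational translations. Hence it is tail measurable, and almost surely constant. Letting $v$ run over a countable dense set, we see that $\mathcal N(y)$ almost surely equals a fixed subspace $\mathcal N$. This subspace is invariant under all $R_\alpha$.

Let $H_0$ be the closure of $\mathcal N$ in $\ell^2$. The functions in $\mathcal E$ have zero derivative along $H_0^\perp$, so
\begin{equation}\label{inside}
\cA\subset\sigma(y(v):v\in H_0).
\end{equation}

\emph{Step 2: an orthogonality relation.}
For polynomials $f$ and $g$, Gaussian integration by parts and the skew-symmetry of $K$ give
\[
\E[(f\circ R_\alpha-f)\,g]=\int_0^\alpha\E\,\omega\big(\nabla(f\circ R_\beta),\nabla g\big)\,d\beta .
\]
By density this holds for all $f,g\in\mathbb D$, and the integrand is continuous in $\beta$. If $f$ is $\cA$-measurable and $\E[g|\cA]=0$, the left side vanishes. Therefore $\E\,\omega(\nabla f,\nabla g)=0$.

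Now let $g\in\mathbb D$ satisfy $\E[g|\cA]=0$. Let $f\in\mathcal E$, and let $\phi$ be Lipschitz and $\cA$-measurable. Applying the last identity to $f$ and $\phi g$ yields
\[
\E[\phi\,\omega(\nabla f,\nabla g)]+\E[g\,\omega(\nabla f,\nabla\phi)]=0 .
\]
The second term is zero, because $\omega(\nabla f,\nabla\phi)$ is bounded and $\cA$-measurable. The functions $\phi$ form an algebra that generates $\cA$. It follows that $\omega(\nabla f,\E[\nabla g|\cA])=0$ almost surely.

By Step 1, $\omega(v,\E[\nabla g|\cA])=0$ almost surely for each fixed $v\in\mathcal N$. Taking expectations gives $\omega(v,\E\nabla g)=0$. The operator $K\Pi=R_{\pi/2}\Pi$ preserves $\mathcal N$, and $\omega(K\Pi v,w)=\langle\Pi v,w\rangle$. Hence
\begin{equation}\label{orth}
\E[g\,y(v)]=\langle v,\E\nabla g\rangle=0\qquad\text{for all }v\in\Pi H_0 .
\end{equation}

\emph{Step 3: conclusion.}
Write $v_l=v_l'+v_l''$ with $v_l'\in H_0$ and $v_l''\perp H_0$. Since $H_0$ is rotation invariant, $v_l'\in\Pi H_0$. By \eqref{inside}, the vector $s''=(y(v_l''))_l$ is independent of $\cA$.

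Put $\rho=y(v_l')-\E[y(v_l')|\cA]$. Apply \eqref{orth} to the real and imaginary parts of $e_z(s)-\E[e_z(s)|\cA]$. This gives $\E[e_z(s)\rho]=0$ for a dense set of $z$, so $\E[\rho|s]=0$ and $\E[\rho\,y(v_l)]=0$. Also $\E[\rho\,y(v_l'')]=0$ by \eqref{inside}. Thus $\E\rho^2=\E[\rho\,y(v_l')]=0$, and $s'=(y(v_l'))_l$ is $\cA$-measurable.
\end{proof}

\subsection{Proof of the Main Theorem}

We also write $\mu$ for the smooth positive density of $\mu$. Let $\nabla^*u=-\operatorname{div}u-u\cdot\nabla\log\mu$. Let $\mathcal L=\nabla^*\nabla$ be the self-adjoint operator of the form $\int|\nabla\psi|^2d\mu$. Its form domain $H^1(\mu)$ is the closure of $C_c^\infty$.

\begin{lemma}\label{site}
The operator $\mathcal L$ has discrete spectrum, and its kernel consists of the constants. Each eigenspace is invariant under $\psi\mapsto\psi(e^{i\alpha}\cdot)$. On the eigenspace with eigenvalue $\lambda$, the generator of this action has norm at most $C\lambda$, where $C$ depends only on $\mu$.
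\end{lemma}

The proof is in Appendix \ref{appA}.

Fix a free ultrafilter on the index set of the sequence. All limits in the rest of this section and in Appendix \ref{appB} are taken along it. As the ultrafilter is arbitrary, this suffices for \eqref{cf}. Sequences of random variables that are bounded in $L^2$, modulo those tending to zero, form a Hilbert space $\mathbb L$ with inner product $\lim\E[F\overline{F'}]$.

A \emph{kernel} of degree $d\ge1$ is a sequence of functions $\kappa:\{1,\dots,N\}^d\to\R$ that vanish when two arguments coincide, are bounded in $\ell^2$, and satisfy
\begin{equation}\label{diffuse}
\max_j\sum_{(i_1,\dots,i_d)\ni j}\kappa(i_1,\dots,i_d)^2\to0 .
\end{equation}
Splitting the arguments into two non-empty groups turns $\kappa$ into a matrix. The kernel is \emph{irreducible} if all these matrices tend to zero in operator norm. Kernels of degree one are irreducible.

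A \emph{form} and a \emph{field} with kernel $\kappa$ are, respectively,
\begin{align*}
Y&=\sum_{i_1,\dots,i_d}\kappa(i_1,\dots,i_d)\,\psi_1(\bX_{i_1})\cdots\psi_d(\bX_{i_d}),\\
w_j&=u(\bX_j)\sum_{i_2,\dots,i_d}\kappa(j,i_2,\dots,i_d)\,\psi_2(\bX_{i_2})\cdots\psi_d(\bX_{i_d}),\qquad 1\le j\le N .
\end{align*}
The \emph{factors} $\psi_l$ and $u$ are square integrable and fixed along the sequence. The $\psi_l$ are real and centered, and $u$ is vector valued. A form or field is irreducible if its kernel is. The gradient of a form with factors in $H^1(\mu)$ is a sum of $d$ fields. Orthogonality gives
\begin{equation}\label{cont}
\|Y\|_2\le C_d\|\kappa\|\prod_l\|\psi_l\|_2,\qquad\|\nabla Y\|_2\le C_d\|\kappa\|\prod_l\|\psi_l\|_{H^1(\mu)} .
\end{equation}

\begin{lemma}\label{forms}
\begin{enumerate}
\item[(i)] If $w,w'$ are irreducible fields with bounded factors, then $\E[w\cdot w']$ is bounded and $\operatorname{Var}(w\cdot w')\to0$. This holds for i.i.d.\ sites with any law.
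\item[(ii)] Let $F$ be a uniformly bounded sequence with $\|\nabla F\|_2$ bounded and $\max_j\Inf_j(F)\to0$. Then $F$ is a limit in $\mathbb L$ of bounded continuous functions of finitely many irreducible forms.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appB}.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the Gaussian space.}
Apply Lemma \ref{forms}(ii) to the $F_z$, $z\in\mathcal Z$, and to the functions $\tilde F$ in (C3) with $\tau=1,\frac12,\frac13,\dots$. This uses countably many irreducible kernels. Add the kernels of degree one needed to write the real coordinates of $S$ as sums of forms. Let $H\subset\mathbb L$ be the closed real span of all forms with these kernels and arbitrary factors.

Fix a kernel, and restrict each factor to a fixed eigenspace of $\mathcal L$. The resulting forms span a finite-dimensional space that is invariant under $\bX\mapsto e^{i\alpha}\bX$. They are eigenfunctions of $\sum_j\mathcal L^{(j)}$, where $\mathcal L^{(j)}$ acts on site $j$, and the eigenvalue is the sum of those of the factors. By \eqref{cont}, these spaces together span a dense subspace of $H$.

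Orthogonalizing them gives an orthonormal basis $Y=(Y^k)$ of $H$. Each $Y^k$ is a finite sum of irreducible forms and an eigenfunction, with an eigenvalue $\lambda_k$. Moreover $Y(e^{i\alpha}\bX)=R_\alpha Y(\bX)$ in $\mathbb L$, where $R_\alpha=e^{\alpha K}$. By Lemma \ref{site}, $K$ and $(\lambda_k)$ satisfy the assumptions made before the Key Lemma.

Approximate the factors in $H^1(\mu)$ by centered functions in $\R+C_c^\infty$. Then Lemma \ref{forms}(i) and \eqref{cont} give
\begin{equation}\label{gram}
\nabla Y^k\cdot\nabla Y^l\to\lambda_k\mathbf 1_{k=l}\quad\text{in }L^1 .
\end{equation}
Let $\Psi$ be a smooth function of finitely many coordinates, bounded together with its derivatives. Let $F$ be a uniformly bounded sequence with $\|\nabla F\|_2$ bounded. Integration by parts and \eqref{gram} give
\begin{equation}\label{stein}
\lambda_k\,\E\big[F\,\big(Y^k\Psi(Y)-\partial_k\Psi(Y)\big)\big]=\E\big[\Psi(Y)\,\nabla F\cdot\nabla Y^k\big]+o(1).
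\end{equation}
For $F=1$ this is Stein's identity, so $Y$ converges in finite-dimensional law to $y\sim\gamma$.

Therefore $\Psi\mapsto\Psi(Y)$ extends to an isometry $\iota:L^2(\gamma)\to\mathbb L$. It commutes with composition by Lipschitz functions of finitely many variables. Its range contains the $F_z$ and the $\tilde F$; write $F_z=\iota f_z$. Also $S=\iota s$, where the real coordinates of $s$ are of the form $y(v_l)$. Since $S(e^{i\alpha}\bX)=e^{i\alpha}S(\bX)$, we have $\Pi v_l=v_l$.

\emph{Step 2: gradient bounds pass to the limit.}
Let $F=\iota f$ be uniformly bounded, with $\|\nabla F\|_q\le L$, where $q=2$ or $q=\infty$. Take test functions $\Psi=(\Psi_1,\dots,\Psi_n)$ as above, and put $\Xi=\sum_k\lambda_k^{-1/2}\Psi_k(Y)\nabla Y^k$. By \eqref{gram}, $|\Xi|^2-|\Psi(Y)|^2\to0$ in $L^1$. So \eqref{stein} gives, with $q'$ the conjugate exponent,
\[
\Big|\E_\gamma\Big[f\sum_k\lambda_k^{1/2}(y_k\Psi_k-\partial_k\Psi_k)\Big]\Big|=\lim|\E[\nabla F\cdot\Xi]|\le L\,\|\Psi\|_{L^{q'}(\gamma)} .
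\]
By duality, $f\in\mathbb D$ and $\||\nabla f|_\lambda\|_q\le L$. In particular each $\iota^{-1}\tilde F$ is Lipschitz. By (C2) and the bound $|\nabla e_z(S)|\le|z|$, we also have $e_z(s)-f_z\in\mathbb D$ for $z\in\mathcal Z$.

\emph{Step 3: the limiting $\sigma$-field.}
Let $\mathcal S_\varepsilon$ be the set of $f\in L^2(\gamma)$ such that $\iota f$ has a $\cG^\varepsilon$-measurable representative. It is a closed subspace that contains the constants and is closed under real parts and absolute values. Hence $\bigcap_{\varepsilon>0}\mathcal S_\varepsilon=L^2(\cA_0)$ for some $\sigma$-field $\cA_0$.

The functions $f_z$ and $\iota^{-1}\tilde F$ are $\cA_0$-measurable. By (C4), $e_z(s)-f_z$ is orthogonal to $L^2(\cA_0)$. Thus
\begin{equation}\label{ident}
f_z=\E[e_z(s)|\cA_0].
\end{equation}
Multiplying $(\bX,\mathbf Z)$ by $e^{i\alpha}$ preserves its law. It also preserves $\cG^\varepsilon$, because $\bA$ is complex linear. So $\cA_0$ is invariant under $R_\alpha$.

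\emph{Step 4: translation invariance.}
Fix $\varepsilon$ and write $\bW=\bW^\varepsilon$. We shall realize translations of $y$ by shifts of $\bX$ that are computed from $\bW$.

For a trigonometric polynomial $\psi$ on $\CC^p$, with arbitrary real frequencies, there is another one, $\hat\psi$, such that $\E[\hat\psi(\bW_j)|\bX_j]=\psi(\bX_j)$. The centered trigonometric polynomials are dense among the centered functions in $L^2(\mu)$. So are the functions $\nabla^*u$, where $u$ is a vector of trigonometric polynomials. To see this, note that $\nabla\log\mu\in L^2(\mu)$. If $g\in L^2(\mu)$ is orthogonal to all $\nabla^*u$, taking Fourier transforms shows that $\nabla(g\mu)=g\nabla\mu$. Hence $g$ is constant.

Take one of the chosen kernels $\kappa$, a trigonometric $u$, and centered trigonometric $\psi_2,\dots,\psi_d$. Let $Y^\circ$ be the form with kernel $\kappa$ and factors $\nabla^*u,\psi_2,\dots,\psi_d$. Such forms span a dense subspace of $H$. Let $c=(\langle Y^k,Y^\circ\rangle_{\mathbb L})_k\in\ell^2$, and define the field
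\[
w_j=\hat u(\bW_j)\sum\kappa(j,i_2,\dots,i_d)\,\hat\psi_2(\bW_{i_2})\cdots\hat\psi_d(\bW_{i_d}).
\]

Let $Y'$ be an irreducible form with factors in $\R+C_c^\infty$. Conditioning on $\bX$ and integrating by parts gives $\E[\nabla Y'\cdot w]=\E[Y'Y^\circ]$. Apply Lemma \ref{forms}(i) to the sites $(\bX_j,\bW_j)$. We obtain
\begin{equation}\label{drift}
\nabla Y'\cdot w\to\langle Y',Y^\circ\rangle_{\mathbb L}\quad\text{in }L^2,
\end{equation}
and $\P(|w|>L)\to0$ for some constant $L$. Replace $w$ by $w\mathbf 1_{|w|\le L}$. This preserves \eqref{drift}.

Given $\bW$ and the variables $\zeta_j$, the vector $\bX$ is Gaussian with covariance bounded below, and $w$ is fixed. The Cameron--Martin formula and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{CM}
\E|\Phi(\bX+tw,\bW)|\le C\,\|\Phi(\bX,\bW)\|_2,\qquad0\le t\le1,
\end{equation}
for every measurable $\Phi$, with $C$ fixed along the sequence. Now
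\[
Y'(\bX+w)-Y'(\bX)=\int_0^1\nabla Y'(\bX+tw)\cdot w\,dt ,
\]
and this tends to $\langle Y',Y^\circ\rangle_{\mathbb L}$ in $L^1$, by \eqref{drift} and \eqref{CM}. By \eqref{cont} and \eqref{CM}, the same limit holds for arbitrary factors. Thus
\begin{equation}\label{shift}
Y^k(\bX+w)-Y^k(\bX)\to c_k\quad\text{in }L^1\text{, for every }k.
\end{equation}

Let $f\in\mathcal S_\varepsilon$ be bounded, and let $\Phi(\bA\bX,\bW)$ be a uniformly bounded representative of $\iota f$. By linearity, the shifted variable
\[
\Phi(\bA(\bX+w),\bW)=\Phi(\bA\bX+\bA w,\bW)
\]
is again $\cG^\varepsilon$-measurable. Choose a test function $\Psi$ with $\|\Psi\|_\infty\le\|f\|_\infty$ and $\|f-\Psi\|_2\le\tau$. By \eqref{CM} and \eqref{shift}, the shifted variable is asymptotically within $C\tau$ of $\Psi(Y+c)$ in $L^1$. Also $\|f(\cdot+c)-\Psi(\cdot+c)\|_{L^1(\gamma)}\le e^{|c|^2/2}\tau$. Letting $\tau\to0$ and using boundedness, we see that the shifted variable represents $\iota f(\cdot+c)$. Hence $f(\cdot+c)\in\mathcal S_\varepsilon$.

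The vectors $c\in\ell^2$ with this property for all bounded $f\in\mathcal S_\varepsilon$ form a closed set that is stable under addition. It contains all real multiples of a total set, so it is all of $\ell^2$. Hence $\cA_0$ is translation invariant.

\emph{Step 5: conclusion.}
Let $\cA$ be generated by the Lipschitz $\cA_0$-measurable functions. It is invariant under rotations and translations. By (C3) and Step 2, each $f_z$ is $\cA$-measurable. So \eqref{ident} holds with $\cA$ in place of $\cA_0$, and the Key Lemma applies. It gives
\[
F_z=e_z(\iota s')\,\E e_z(s'')\quad\text{in }\mathbb L
\]
for $z\in\mathcal Z$, and by continuity for all $z$.

Since $\E|S|^4$ is bounded, $\|F_z-1-iz\cdot M\|_2\le C|z|^2$. Hence $\iota s'=M$ and $\iota s''=S-M$. The vector $S-M$ is circularly symmetric, so $s''\sim\CN(0,\lim V)$. This proves \eqref{cf}.
\end{proof}

\section{Conditional Central Limit Theorem for Linear Measurements}\label{secGen}

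We return to the setting of Theorems \ref{thmA} and \ref{thmB}. Take
\[
\bX_j=(X_j,\sqrt b\,Z_j)\in\CC^{2r},\qquad\bA(x,x')=(Ax,\ x+x').
\]
Then $\cG=\sigma(\bA\bX)$, and the map $\bA$ does not depend on $(a,b)$. We may assume that the rows of $A$ are linearly independent. Conditioning on the $\xi_j$ shows that $F_z$ is a ratio of Gaussian mixtures, smooth in $(\bX,a,b)$.

\subsection{Regularity at Most Noise Levels}

Put $q_z(a,b)=\E|F_z|^2\in[0,1]$. Add independent noise $(\sqrt t\,G',\sqrt{t'}\,G'')$ to $\bX$, and call the result $\bX'$. This is the model with parameters $(a+t,b+t')$. Let $F_z'$ be its conditional characteristic function.

Given $\cG$ and the added noise, the conditional characteristic function of the new statistic is $e_z(\sqrt t\,QG')F_z(\bX)$. The new data are determined by $\cG$ and the added noise. By Pythagoras' theorem,
\begin{equation}\label{pyth}
q_z(a,b)-q_z(a+t,b+t')=\E\big|e_z(\sqrt t\,QG')F_z(\bX)-F_z'(\bX')\big|^2 .
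\end{equation}
In particular $q_z$ is non-increasing in each variable.

Take $t'=t$, divide \eqref{pyth} by $t$, and let $t\to0$. The integrand converges pointwise to
\[
\big|i(z\cdot QG')F_z-\nabla F_z\cdot(G',G'')\big|^2 .
\]
By Fatou's lemma, $\|\nabla F_z\|_2^2\le2|z|^2-4\frac{d}{dt}q_z(a+t,b+t)|_{t=0}$ wherever the derivative exists. Integrating along diagonal lines gives
\begin{equation}\label{energy}
\iint_B\|\nabla F_z\|_2^2\,da\,db\le C_B(1+|z|^2).
\end{equation}
This bound does not depend on $N$, $A$ or $Q$.

\begin{proposition}\label{generic}
Suppose that $\max_j\|Q_j\|\to0$, and that $\max_j\Inf_j(F_z)\to0$ in measure on $B$ for each $z\in\mathcal Z$. Then $\iint_B\cW(S|\cG)\to0$. If also $QQ^*=I_m$ and $AQ^*=0$, then $\iint_BD(S|\cG)\to0$.
\end{proposition}

\begin{proof}
We first show that \eqref{cf} at a point $(a,b)$ implies both conclusions at that point. Pass to a subsequence along which $V\to V_\infty$. The conditional law of $S-M$ then converges weakly in probability to $\CN(0,V_\infty)$. Since $\E|S-M|^4$ is bounded, $\cW(S|\cG)\to0$.

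Suppose in addition that $QQ^*=I_m$ and $AQ^*=0$. Given $\cG$ and the $\xi_j$, the vector $S$ is Gaussian with covariance $cI_m$, where $c=ab/(a+b)$. So $S-M=S_0+\sqrt c\,G_*$, with $G_*\sim\CN(0,I_m)$ independent of $(S_0,\cG)$. Therefore
\begin{equation}\label{comp}
h(S|\cG)=m\log(\pi ec)+I(S_0;S_0+\sqrt c\,G_*\,|\,\cG).
\end{equation}
Dividing characteristic functions shows that the conditional law of $S_0$ converges weakly in probability to $\CN(0,V_\infty-cI_m)$. Mutual information is weakly lower semicontinuous. Fatou's lemma now gives $\liminf h(S|\cG)\ge\log\det(\pi eV_\infty)$, so $D(S|\cG)\to0$.

Both errors are uniformly bounded on $B$; for $D$ this follows from \eqref{comp}. It therefore suffices to prove convergence in measure. Suppose instead that, along a subsequence, the error exceeds some $\tau>0$ on sets of measure at least $\tau$.

Pass to a further subsequence so that (C1) holds almost everywhere on $B$, and each $q_z$, $z\in\mathcal Z$, converges at all rational points. The limits extend to monotone functions, and these are continuous almost everywhere. By \eqref{energy} and Markov's inequality, there is a constant $L$ such that the sets where the error exceeds $\tau$ and
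\[
\sum_l2^{-l}(1+|z_l|^2)^{-1}\|\nabla F_{z_l}\|_2^2\le L
\]
have measure at least $\tau/2$. The points lying in infinitely many of these sets form a set of positive measure.

By Fubini's theorem we can choose such a point $(a,b)$, in the interior of $B$, with three further properties. It satisfies (C1). It is a continuity point of the limit of every $q_z$, $z\in\mathcal Z$. Finally, (C1) holds at $(a+t,b+t)$ for almost every small $t>0$. Keep only the infinitely many problems just described. Then (C1) and (C2) hold at $(a,b)$.

For (C3), take $t'=t$ and $\tilde F=\E[F_z'(\bX')|\bX]$. This is a Gaussian convolution of a function of $\bA\bX$ bounded by one. So it is $\cG$-measurable, and $\|\nabla\tilde F\|_\infty\le Ct^{-1/2}$. Also $\Inf_j(\tilde F)\le\Inf_j(F_z')$, and \eqref{pyth} gives
\[
\|\tilde F-F_z\|_2\le\big(q_z(a,b)-q_z(a+t,b+t)\big)^{1/2}+|z|\sqrt t .
\]
This proves (C3).

For (C4), note that $(U,\bW^\varepsilon)$ is equivalent to three observations of $X$ with independent Gaussian errors. Their total precision is $1/b'=1/b+2\varepsilon^2$. By sufficiency,
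\[
\|\E[e_z(S)|\cG^\varepsilon]-F_z\|_2^2=q_z(a,b')-q_z(a,b),
\]
and (C4) follows from continuity.

The Main Theorem now shows that the error at $(a,b)$ tends to zero. This is a contradiction.
\end{proof}

\subsection{Proof of Theorems \ref{thmA} and \ref{thmB}}

Revealing samples amounts to appending rows to $A$, so everything above applies to $\cG_\Lambda$. Write $F_z^\Lambda$ and $q_z^\Lambda$ for the corresponding quantities, and put $q^\Lambda=\sum_l2^{-l}q^\Lambda_{z_l}\in[0,1]$.

\begin{lemma}\label{infl}
Let $B'\subset(0,\infty)^2$ be a compact rectangle containing $B$ in its interior. Suppose that $\max_j\|Q_j\|\to0$ and
\[
\beta:=\max_j\iint_{B'}\big(q^{\Lambda\cup\{j\}}-q^\Lambda\big)\to0 .
\]
Then $\max_j\Inf_j(F_z^\Lambda)\to0$ in measure on $B$, for each $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
Once $X_j$ is known, its contribution can be subtracted from the data. Hence $F_z^{\Lambda\cup\{j\}}$ equals $e_z(Q_jX_j)$ times a function of the other sites that is bounded by one. It follows that
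\[
\Inf_j(F_z^\Lambda)^{1/2}\le\big(q_z^{\Lambda\cup\{j\}}-q_z^\Lambda\big)^{1/2}+C|z|\,\|Q_j\| .
\]
For small $t$, average $q^{\Lambda\cup\{j\}}$ over $[a-t,a]\times[b-t,b]$ and use monotonicity. This gives
\[
\max_jq^{\Lambda\cup\{j\}}(a,b)\le q^\Lambda(a-t,b-t)+\beta t^{-2}.
\]
Therefore $\iint_B\max_j(q^{\Lambda\cup\{j\}}-q^\Lambda)\le C_B(t+\beta t^{-2})$. Take $t=\beta^{1/3}$, or let $t\to0$ if $\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Suppose that the theorem fails. Then for each $n$ there is a triple $(N,A,Q)$ for which no set of size at most $(m+1)n$ works.

Start with the set $\Lambda$ of those $j$ with $\|Q_j\|_{\rm HS}^2>1/n$. It has at most $mn$ elements. Set these blocks of $Q$ to zero. This changes $S$ by a $\cG_\Lambda$-measurable vector, and so does not affect $\cW$.

As long as adding some index to $\Lambda$ increases $\iint_{B'}q^\Lambda$ by more than $|B'|/n$, add it. This stops after at most $n$ steps. As $n\to\infty$, Lemma \ref{infl} and Proposition \ref{generic} give $\iint_B\cW(S|\cG_\Lambda)\to0$, a contradiction.
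\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Assume (a). Pinsker's inequality gives $q_z^{\{j\}}-q_z\le2I(S;X_j|\cG)$. Apply Lemma \ref{infl} with $\Lambda=\emptyset$ on rectangles that exhaust the interior of $B$, and then apply Proposition \ref{generic}.

Assume (b). Each permutation in the group preserves $\cG$ and the law of $\bX$, and it acts on $S$ by a unitary matrix. Hence $\|Q_j\|_{\rm HS}^2=m/N$. With $\nu=\CN(0,I_m)$, it also follows that $\int\Inf_j(F_z)\,\nu(dz)$ does not depend on $j$. The spectral gap in Lemma \ref{site} gives
\[
\int\Inf_j(F_z)\,\nu(dz)\le\frac{C(a,b)}N\int\|\nabla F_z\|_2^2\,\nu(dz).
\]
By \eqref{energy}, the right side tends to zero in measure on $B$. The functions $z\mapsto\Inf_j(F_z)^{1/2}$ are Lipschitz with constant $\|S\|_2$, which is bounded. So $\max_j\Inf_j(F_z)\to0$ in measure for each $z$, and Proposition \ref{generic} applies.
\end{proof}

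\section{Hadamard Compression in Any Order}\label{secHad}

\subsection{Proof of Theorem \ref{thmC}}

The transform is unitary, so the chain rule gives
\begin{equation}\label{chain}
\frac1N\sum_kD_k=\frac1N\sum_k\log(\pi eV_k)-h(\xi).
\end{equation}
We bound the right side from above by comparison with a model covered by Theorem \ref{thmB}. Fix $\varepsilon>0$.

\emph{The comparison model.}
For $R<\infty$, the vector $(\theta_j\xi_j\mathbf 1_{|\xi_j|\le R},\ \theta_j)\in\CC^2$ is bounded and circularly symmetric. Build $X_j=(X_j^{(1)},X_j^{(2)})$ and $U_j$ from it, with parameters $(a,b)$. Let $\tilde\eta_k=N^{-1/2}\sum_j\chi_k(j)X^{(1)}_j$. Let $\tilde V_k$ and $\tilde D_k$ be the variance and the deficit of $\tilde\eta_k$ given $(\tilde\eta_1,\dots,\tilde\eta_{k-1},X^{(2)},U)$.

Translations of $\Gamma$ satisfy condition (b) of Theorem \ref{thmB}. Applying that theorem to a worst-case sequence, we get
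\begin{equation}\label{unif}
\max_{\Gamma,\ \text{ordering},\ k}\ \iint_B\tilde D_k\,da\,db\to0\qquad(N\to\infty)
\end{equation}
for each fixed $R$ and $B$.

Let $\hat\theta=X_j^{(2)}/|X_j^{(2)}|$ at any one site $j$. The chain rule gives
\[
\frac1N\sum_k\big(\log(\pi e\tilde V_k)-\tilde D_k\big)=h\big(X_j^{(1)}\,\big|\,X_j^{(2)},U_j\big)\le h\big(X_j^{(1)}/\hat\theta\big).
\]
As $a\to0$ and $R\to\infty$, we have $X_j^{(1)}/\hat\theta\to\xi_j$ in $L^2$. Entropy is upper semicontinuous under $L^2$ convergence, because divergence from a fixed Gaussian is lower semicontinuous. So there are $a_0>0$ and $R_0$ such that
\begin{equation}\label{tilde}
\frac1N\sum_k\log(\pi e\tilde V_k)\le h(\xi)+\varepsilon+\frac1N\sum_k\tilde D_k\qquad(a\le2a_0,\ R\ge R_0).
\end{equation}
Take $B=[a_0,2a_0]\times[b_0,2b_0]$, where $b_0\ge a_0$ will be chosen below. On $B$ we have $\tilde V_k\ge ab/(a+b)\ge a_0/2$.

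\emph{Removing the extra information.}
Put $O_j=\theta_j\xi_j\mathbf 1_{|\xi_j|>R}$ and
\[
X_j'=X_j^{(1)}+O_j=\theta_j\xi_j+\sqrt a\,G_j^{(1)} .
\]
Let $\eta_k'$ be the coefficients of $X'$, and define
\[
\cF_k'=\sigma(\theta,\eta_1',\dots,\eta_{k-1}'),\qquad\cF_k''=\cF_k'\vee\sigma(O,X^{(2)},U).
\]
Let $V_k'$ and $V_k''$ be the corresponding variances of $\eta_k'$. Further conditioning reduces variance. Revealing $G^{(1)}$ shows that $V_k\le V_k'$, and subtracting the coefficients of $O$ shows that $V_k''\le\tilde V_k$.

Put $I_k=I(\eta_k';O,X^{(2)},U\,|\,\cF_k')$. Truncate $\eta_k'$ at level $L$ and apply Pinsker's inequality to the bounded part. This gives
\begin{equation}\label{cheap}
V_k'-V_k''=\big\|\E[\eta_k'|\cF_k'']-\E[\eta_k'|\cF_k']\big\|_2^2\le2\,\E\big[|\eta_k'|^2;|\eta_k'|>L\big]+4L^2I_k .
\end{equation}
Each $\eta_k'$ has the law of a normalized sum of the centered i.i.d.\ variables $\theta_j\xi_j$, plus an independent $\CN(0,a)$ variable. So the $|\eta_k'|^2$ are uniformly integrable over $N$, $k$ and $a\le2a_0$.

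Let $p_R=\P(|\xi|>R)$, and let $h_2$ be the binary entropy function. The chain rule and the capacity bound for the Gaussian channel give
\[
\frac1N\sum_kI_k=I\big(X_j';O_j,X_j^{(2)},U_j\,\big|\,\theta_j\big)\le h_2(p_R)+p_R\log\Big(1+\frac{\sigma^2}{ap_R}\Big)+\log\Big(1+\frac{\sigma^2+a}{b}\Big).
\]
The first two terms bound the information in $O_j$, and vanish if $p_R=0$. The last term bounds the further information in $U_j^{(1)}$. Given $\theta_j$, the second components carry none.

Choose first $L$, and then $R$ and $b_0$, so large that \eqref{cheap} gives $N^{-1}\sum_k(V_k'-V_k'')\le a_0\varepsilon/2$ on $B$. Since
\[
\log V_k\le\log\tilde V_k+\frac{V_k'-V_k''}{\tilde V_k},
\]
it follows from \eqref{chain} and \eqref{tilde} that
\[
\frac1N\sum_kD_k\le2\varepsilon+\frac1N\sum_k\tilde D_k\qquad\text{on }B.
\]
The left side does not depend on $(a,b)$. Averaging over $B$ and using \eqref{unif} gives $\limsup\delta_N\le2\varepsilon$. \qed

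\subsection{Distortion and Fisher Information}

\begin{proof}[Proof of Corollary \ref{corD}]
By unitarity, $\Delta(T)=N^{-1}\sum_{\chi\notin T}V(\eta_\chi|\cF_T)$. So $P(T)\le\Delta(T)$ by \eqref{defD}.

If $N-|T|\le\sqrt{\delta_N}\,N$, let $T'$ contain all rows. Otherwise order the rows with $T$ first and the others uniformly at random. Write $\mathsf E$ for the average over this ordering. Among the first $\lfloor\sqrt{\delta_N}\,N\rfloor+1$ positions after $T$, there is a position $k$ with $\mathsf ED_k\le\sqrt{\delta_N}$.

Put $T'=\{\chi_1,\dots,\chi_{k-1}\}$. Since $V_k\le\sigma^2$ and conditioning reduces entropy,
\[
V_k\le V_ke^{-D_k}+\sigma^2D_k\le\frac1{\pi e}\,e^{h(\eta_{\chi_k}|\cF_T)}+\sigma^2D_k .
\]
The row $\chi_k$ is uniform outside $T$. Given $T'$, it is uniform outside $T'$. Hence
\[
\mathsf E\,\Delta(T')=\frac{N-k+1}N\,\mathsf EV_k\le P(T)+\sigma^2\sqrt{\delta_N}.
\]
Some ordering does at least as well as the average.
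\end{proof}

\begin{proof}[Proof of Corollary \ref{corE}]
Let $g(t)=h(\eta_k+\sqrt t\,G|\cF_k)$, with $G\sim\CN(0,1)$ independent, and let $p_{k,t}$ be the corresponding conditional density. De Bruijn's identity and its derivative \cite{Vil} give
\[
g'(0)=J_k,\qquad g''(t)=-\tfrac18\,\E\|\nabla^2\log p_{k,t}\|_{\rm HS}^2 .
\]
The variable $\eta_k+\sqrt t\,G$ has a $\CN(0,a+t)$ component that is independent of $\cF_k$ and of the remaining summand. So the Hessian equals $2(a+t)^{-1}(\mathsf C-I_2)$, where $\mathsf C$ is the conditional covariance of a standard Gaussian vector in $\R^2$. Its fourth moment is finite, whence $g''\ge-C/a^2$.

On the other hand, $g(t)\le\log(\pi e(V_k+t))\le g(0)+D_k+t/V_k$. Thus $J_k\le1/V_k+D_k/t+Ct/a^2$ for every $t>0$. Optimizing over $t$ and using the Cram\'er--Rao inequality, we get
\[
0\le V_kJ_k-1\le C\sigma^2a^{-1}\sqrt{D_k}.
\]
Average over $k$ and apply Theorem \ref{thmC}.
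\end{proof}

\appendix

\section{Proof of Lemma \ref{site}}\label{appA}

For a standard real Gaussian vector $G$ in $\R^n$, integration by parts gives
\[
\E[|G|^2\psi(G)^2]=\E\big[n\psi(G)^2+2\psi(G)\,G\cdot\nabla\psi(G)\big].
\]
Hence $\E[|G|^2\psi^2]\le2n\E\psi^2+4\E|\nabla\psi|^2$. The law $\mu$ is a mixture of Gaussians with bounded means and covariances, so
\begin{equation}\label{weight}
\int|x|^2|\psi|^2\,d\mu\le C\|\psi\|_{H^1(\mu)}^2 .
\end{equation}
Together with Rellich's theorem on balls, this shows that $H^1(\mu)$ embeds compactly in $L^2(\mu)$. So the spectrum is discrete. The density is positive, so the kernel consists of the constants, and there is a spectral gap.

Rotations preserve $\mu$ and the Euclidean metric, so they commute with $\mathcal L$. Their generator is $\psi\mapsto(ix)\cdot\nabla\psi$. For normalized eigenfunctions $\psi,\psi'$ with eigenvalue $\lambda>0$, \eqref{weight} and the spectral gap give
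\[
\Big|\int\psi'\,(ix)\cdot\nabla\psi\,d\mu\Big|\le C(1+\lambda)^{1/2}\lambda^{1/2}\le C'\lambda .
\]
This is the required bound. \qed

\section{Proof of Lemma \ref{forms}}\label{appB}

\emph{Expansion of products.}
Multiply two forms with bounded factors and kernels $\kappa,\kappa'$. Sort the terms according to which arguments of $\kappa$ coincide with which arguments of $\kappa'$. At each shared site, write the product of the two factors as its mean plus a centered function. This gives finitely many terms. Up to a constant and the order of the arguments, each has coefficients
\[
\kappa''(\mathbf i,\mathbf j,\mathbf l)=\mathbf 1_{\mathbf i\cap\mathbf j=\emptyset}\sum_{\mathbf k}\kappa(\mathbf i,\mathbf l,\mathbf k)\,\kappa'(\mathbf j,\mathbf l,\mathbf k).
\]
Here $\mathbf i$ and $\mathbf j$ are the unshared sites, $\mathbf l$ the shared sites carrying a centered function, and $\mathbf k$ the shared sites carrying a mean. By the Cauchy--Schwarz inequality,
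\begin{equation}\label{CS}
\kappa''(\mathbf i,\mathbf j,\mathbf l)^2\le\sum_{\mathbf k}\kappa(\mathbf i,\mathbf l,\mathbf k)^2\sum_{\mathbf k}\kappa'(\mathbf j,\mathbf l,\mathbf k)^2 .
\end{equation}
So $\kappa''$ is bounded in $\ell^2$ and satisfies \eqref{diffuse}. Each term is therefore a form or a bounded constant. The term with no shared site has kernel $\kappa\odot\kappa'$, the tensor product restricted to distinct arguments. All other terms have lower degree.

\emph{Proof of (i).}
The same expansion applies to $w\cdot w'=\sum_jw_j\cdot w_j'$, and now every term has a shared site. If $\mathbf l$ is non-empty, then \eqref{CS} and \eqref{diffuse} give
\[
\|\kappa''\|^2\le\max_{\mathbf l}\|\kappa(\cdot,\mathbf l,\cdot)\|^2\,\|\kappa'\|^2\to0 .
\]
If $\mathbf l$ is empty, then $\mathbf k$ is not. If $\mathbf i$ is also non-empty, then $\|\kappa''\|$ is at most $\|\kappa'\|$ times the operator norm of the matrix $\kappa(\mathbf i,\mathbf k)$. This tends to zero by irreducibility. The case of non-empty $\mathbf j$ is symmetric. The remaining terms are bounded constants.

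\emph{Proof of (ii).}
Let $\mathcal M$ be the class of sequences that can be approximated in probability, to any accuracy, by continuous functions of finitely many irreducible forms. It is an algebra, and it is closed under limits in $\mathbb L$. We show by induction on the degree $d$ that every form lies in $\mathcal M$. This is clear for $d=1$. By \eqref{cont} we may assume that the factors are bounded.

Kernels of degree $d$, modulo those tending to zero in $\ell^2$, form a Hilbert space. Let $\mathcal P$ be the closed span of the products $\kappa_1\odot\kappa_2$, over all splittings of the arguments. By the expansion above, a form with kernel $\kappa_1\odot\kappa_2$ is a product of two forms of lower degree, minus forms of lower degree and a constant. So forms with kernels in $\mathcal P$ lie in $\mathcal M$.

It remains to check that a kernel $\kappa\perp\mathcal P$ is irreducible. Suppose that one of its matrices has largest singular value $\varsigma$ with a positive limit. Let $\kappa_1,\kappa_2$ be the corresponding unit singular vectors. Then
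\[
\kappa_1(\mathbf i)^2\le\varsigma^{-2}\sum_{\mathbf k}\kappa(\mathbf i,\mathbf k)^2 ,
\]
so $\kappa_1$ is a kernel, and likewise $\kappa_2$. But $\langle\kappa,\kappa_1\odot\kappa_2\rangle=\lim\varsigma>0$, a contradiction. This completes the induction.

Finally, expand the real and imaginary parts of $F$ in products of eigenfunctions of $\mathcal L$. The terms of total eigenvalue greater than $L$ have squared norm at most $\|\nabla F\|_2^2/L$. By Lemma \ref{site}, the other terms have bounded degree and involve finitely many one-site eigenfunctions. The sum of the squared coefficients involving site $j$ is at most $\Inf_j(F)$, so \eqref{diffuse} holds. These terms therefore add up to a constant and finitely many forms.

Letting $L\to\infty$ gives $F\in\mathcal M$. As $F$ is uniformly bounded, the approximating functions can be truncated, and they then converge in $\mathbb L$. \qed

\end{document}
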